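# The Efficiency of Subsidies in Matching Markets with Regional Floors and Rigid Salaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** With transferable utility, uniform regional subsidies meet regional floors at least as efficiently as any caps. Residency markets, however, run deferred acceptance at salaries fixed in advance. We study markets in which doctors have quasilinear utility and any subset of hospitals have rigid salaries and hire by rank. We construct a polynomial-time mechanism that pays the regional subsidy at hospitals with vacancies and withholds it from hospitals that turn applicants away. If regions are disjoint or nested and no single doctor is indispensable for the floors, the mechanism meets the floors, is stable, and is strategy-proof for doctors. For generic preferences, every doctor weakly prefers it to every cap-based policy. It then also yields at least as much surplus as every cap-based policy that meets the floors, where surplus is doctors' payoffs plus flexible-salary hospitals' profits, net of subsidies. Uniform subsidies behave differently. When all salaries are rigid, regions are disjoint and all doctors are acceptable, uniform rates implementing any feasible floors exist. But finding equilibrium rates is PPAD-complete, no strategy-proof mechanism always selects them, and they can be arbitrarily less efficient than caps.

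JEL Classification Codes: C78; D47; H20; I14.

Keywords: Matching with Distributional Constraints; Deferred Acceptance; Minimum Quotas; Subsidies; Strategy-proofness.

## 1 Introduction

A government that wants more doctors in rural areas can restrict the number of urban positions, as Japan does in its residency match (Kamada and Kojima, 2015). It can also pay doctors to go where they are needed. Ikegami, Iwasaki, Matsushita and Okumura (2022) compare these instruments in a transferable utility (TU) model. They show that one subsidy rate per region implements the best matching that satisfies the regional constraints, so no cap can do better.

That argument needs salaries to clear the market. In a residency match, salaries are posted first and the deferred acceptance (DA) algorithm is run afterwards, so a popular hospital rations its positions by rank. A regional subsidy then reaches hospitals that are already oversubscribed. There it changes who is hired without adding a doctor, and it starts a rejection chain that may end anywhere. This raises two questions. Do subsidies still outperform caps when salaries do not adjust? If so, which subsidies?

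We answer both in a model where each hospital has either flexible or rigid salaries. The appropriate instrument is a *vacancy subsidy*. A hospital with an empty slot receives the full regional rate. A full hospital with rigid salaries receives at most that rate, and receives nothing if it turns an applicant away.

Our main result (Theorem 1) is a polynomial-time mechanism that determines these subsidies together with the matching. Regions may be disjoint or nested, and we assume that the floors can be met without any given doctor. The mechanism meets every floor, is stable at the true capacities, and is strategy-proof for doctors. For generic preferences, every doctor weakly prefers it to every cap-based policy, including caps chosen with full knowledge of preferences. Against caps that meet the floors, it also yields weakly higher surplus *after the subsidies are paid for*. Surplus counts doctors, flexible hospitals and the government. Rigid hospitals have only ordinal preferences, which enter through stability.

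The conditions defining a vacancy subsidy can be checked from aggregate data. Suppose all salaries are rigid and DA is run at posted subsidies. If the conditions hold, the policy does at least as well as every cap that meets the floors. If they fail and no hospital is empty, the same data are consistent with a market in which no intervention would have done better (Theorem 2).

Finally, we study uniform regional rates when all salaries are rigid, regions are disjoint and all doctors are acceptable. Rates that implement any feasible floors and ceilings exactly still exist (Theorem 3). However, the response of regional headcounts to the rates can approximate any continuous function. Finding equilibrium rates is PPAD-complete, and no strategy-proof mechanism always selects them (Theorem 4). The best uniform policy can also lose almost all of the surplus that a cap preserves (Example 1).

**Related literature.** Without money, floors conflict with stability, because all stable matchings fill the same number of slots at each hospital (Roth, 1986). The literature therefore weakens stability (Fragiadakis et al., 2016; Goto et al., 2016; Yokoi, 2020) or meets the floors only approximately (Goko et al., 2022). With rigid salaries, every individually rational matching without justified envy is a cap outcome in our sense. Theorem 1 thus compares our mechanism with all mechanisms having these two properties, including the flexible DA of Kamada and Kojima (2015).

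Constraints and fiscal policy with flexible salaries are studied by Kojima, Sun and Yu (2020, 2024) and Jalota, Ostrovsky and Pavone (2025). Agarwal (2015) evaluates rural wage incentives and supply interventions in an estimated model without transfers. Echenique, Miralles and Zhang (2021) price distributional constraints with artificial money in a random assignment model.

Several ingredients are borrowed. Rationing only at a price bound is the idea of Drèze (1975), developed for matching by Andersson and Svensson (2014) and Herings (2018). The rule of Andersson and Svensson, which is non-manipulable at almost all profiles, is the closest antecedent of our mechanism. Their price bounds are exogenous, and they have no regional floors. Markets mixing rigid and flexible agents appear in Eriksson and Karlander (2000) and Fujishige and Tamura (2007). Kojima, Tamura and Yokoo (2018) connect discrete convexity of constraints to strategy-proofness. Our proofs use the lattice method of Topkis (1978), the derivation of strategy-proofness from a rural hospital theorem in Hatfield and Milgrom (2005), and the rounding of a fractional solution as in Nguyen and Vohra (2019). To our knowledge, the comparison with all caps net of fiscal cost under rigid salaries, the aggregate-data test, and the results on uniform rates are new.

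## 2 Model

**Matching market with regional floors.** Let $I$ and $H$ be nonempty finite sets of doctors and hospitals. Hospital $h$ has $q_h\ge1$ slots. Let $E\subseteq I\times H$ be the set of pairs in which the hospital finds the doctor acceptable, and let $0$ denote the outside option. An *assignment* is a map $\mu:I\to H\cup\{0\}$ that uses only pairs in $E$. It places $n_h(\mu)$ doctors at $h$, and it is a *matching* if $n_h(\mu)\le q_h$ for all $h$.

The regions form a family $Z$ of subsets of $H$ that covers $H$. Any two regions are disjoint or nested. Region $z$ has an integer floor $\underline o_z\ge0$. A matching *meets the floors* if $n_z(\mu):=\sum_{h\in z}n_h(\mu)\ge\underline o_z$ for all $z$.

Doctors have quasilinear utility, and each hospital is of one of two kinds.

- A *flexible* hospital adjusts salaries freely. Here $\Phi_{ih}$ is the joint surplus of the pair $(i,h)$.
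- A *rigid* hospital has fixed salaries and a strict ranking $\succ_h$ of its acceptable doctors. Here $\Phi_{ih}$ is the doctor's value of the job, salary included.

We normalize $\Phi_{i0}=0$. The *surplus* of $\mu$ is $W(\mu):=\sum_i\Phi_{i\mu(i)}$. We call $\Phi$ *generic* if distinct assignments have distinct surplus. This excludes finitely many hyperplanes.

**Stable outcome under a subsidy policy.** A policy $s\in\mathbb R^H$ pays $s_h$ for each doctor at $h$, and negative entries are taxes. An outcome consists of a matching $\mu$ and a vector $p\in\mathbb R^H$ of *premia*, with $p_0=s_0=0$. Doctor $i$'s payoff is $u_i=\Phi_{i\mu(i)}+p_{\mu(i)}$. Hospital $h$ *turns away* $i$ if $(i,h)\in E$ and $\Phi_{ih}+p_h>u_i$.

**Definition 1 (Stable outcome).** An outcome $(\mu,p)$ is *stable* under $s$ if it satisfies:

1. Pass-through: $p_h=s_h$ if $h$ is rigid. If $h$ is flexible, then $p_h\le s_h$, with equality if $h$ has a vacancy.
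2. Individual rationality: $u_i\ge\Phi_{i0}$ for all $i$.
3. No blocking pairs: if $h$ turns away $i$, then $h$ is rigid, is full, and ranks all its doctors above $i$.

A flexible hospital earns $s_h-p_h$ per filled slot. Hence $W$ is the sum of doctors' payoffs and flexible hospitals' profits, less the subsidy bill. With only flexible hospitals, this is the model of Shapley and Shubik (1971) used by Ikegami et al. With only rigid hospitals, it is the model of Gale and Shapley (1962).

**Cap-based policies.** A *cap outcome* is a stable outcome under $s=0$ in a market with reduced integer capacities $0\le q'\le q$. The vector $q'$ may depend on all preferences, and $q'=q$ gives the unregulated market. If all hospitals are rigid, any individually rational matching $\nu$ without justified envy is a cap outcome: take $q'_h=n_h(\nu)$.

**Mechanisms.** The policymaker knows $E$, the capacities, the rankings, and each flexible hospital's own valuation of each doctor. A doctor's report is therefore equivalent to a row $(\Phi_{ih})_h$. A mechanism maps reports to outcomes. It is *strategy-proof* if no doctor can ever raise her true payoff by misreporting.

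## 3 Theoretical Results

### 3.1 Relative Efficiency of Caps and Uniform Subsidies

We begin by showing that rigid salaries can reverse the TU ranking of the two instruments.

**Example 1.** There are four rigid hospitals with one slot each. The rural region $\{A,B\}$ has floor $2$, and the urban region $\{C,D\}$ has floor $0$. Every hospital accepts all doctors and ranks them $i_1\succ i_3\succ i_2$. For a large $M$, the values are:

| | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| $i_1$ | $2$ | $-1$ | $3$ | $-1$ |
| $i_2$ | $M$ | $-1$ | $-1$ | $-1$ |
| $i_3$ | $-1$ | $1$ | $-1$ | $3$ |

*No intervention.* The three doctors go to $C$, $A$ and $D$, and the floor is violated.

*Cap-based policy.* Closing $D$ moves $i_3$ to $B$. The floor is met with surplus $M+4$.

*Uniform policy.* Take any real rates $\sigma_r,\sigma_u$ for the two regions and any stable matching that meets the floor. Doctor $i_1$ obtains a best option, which is never $B$ or $D$. Suppose $i_2$ is at $A$. Then $i_3$ is at $B$ and $D$ is vacant, so $1+\sigma_r\ge\max\{0,3+\sigma_u\}$. But then $A$ is the unique best option of $i_1$, a contradiction. So $i_2$ is not at $A$, and the surplus is at most $6$.

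*Comparison.* The ratio $6/(M+4)$ tends to zero. Any uniform policy that draws $i_3$ to $B$ also draws $i_1$ to $A$, where she displaces the doctor who values it most. A subsidy of $3$ at $B$ alone attains $M+4$.

### 3.2 Design of Vacancy Subsidies

Given regional rates $\sigma\in\mathbb R_+^Z$, the *full rate* at $h$ is $\sigma(h):=\sum_{z\ni h}\sigma_z$.

**Definition 2 (Vacancy equilibrium).** An outcome $(\mu,p)$ is a *vacancy equilibrium* if it is stable under some $s$ such that, for some $\sigma\in\mathbb R_+^Z$:

- (V1) $\mu$ meets the floors, and $n_z(\mu)=\underline o_z$ whenever $\sigma_z>0$.
- (V2) $0\le s_h\le\sigma(h)$, and $s_h=\sigma(h)$ if $h$ is flexible or has a vacancy.
- (V3) $s_h=0$ if $h$ turns someone away.

To compute such an outcome, we express the floors as limits on vacancies. Let
$$\kappa_z:=\sum_{h\in z}q_h-\underline o_z,\qquad \mathcal Y:=\Big\{y\in\mathbb R_+^H:\sum_{h\in z}y_h\le\kappa_z\ \ \forall z\Big\},\qquad \Psi(p):=\max_{y\in\mathcal Y}p\cdot y .$$
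A matching meets the floors exactly when $y(\mu):=q-n(\mu)$ lies in $\mathcal Y$.

Let $R\subseteq E$ be a set of rejected pairs, all at rigid hospitals, and let $F(R)$ be the set of hospitals appearing in $R$. For an assignment $\mu$, put $y^R_h(\mu):=(q_h-n_h(\mu))_+$ for $h\notin F(R)$, and $y_h^R(\mu):=0$ for $h\in F(R)$. Consider the problem
$$\max_\mu\ W(\mu)\quad\text{s.t.}\quad \mu\text{ uses no pair in }R,\quad n_h(\mu)\le q_h\text{ for flexible }h,\quad y^R(\mu)\in\mathcal Y. \tag{$P_R$}$$
Rigid hospitals may be overfull here. Let $u_i^R(p)$ be the maximum of $\Phi_{ih}+p_h$ over $h=0$ and all $h$ with $(i,h)\in E\setminus R$. The dual problem is
$$\min_p\ D_R(p):=\sum_iu_i^R(p)-q\cdot p+\Psi(p)\quad\text{s.t.}\quad p_h\ge0\text{ for rigid }h,\quad p_h=0\text{ on }F(R). \tag{$D_R$}$$

**Subsidized deferred acceptance (SDA).** Start with $R=\emptyset$.

1. Find a solution $\mu$ of $(P_R)$. Break ties by maximizing the total weight of the pairs used, where the $k$-th pair of $E$ has weight $2^{-k}$.
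2. If some hospital is overfull, take the first such $h$ in a fixed order and its lowest-ranked doctor $i$ under $\mu$. Add $(i,h)$ to $R$ and return to step 1.
3. Otherwise, output $\mu$ and the coordinatewise greatest solution $p$ of $(D_R)$.

**Assumption 1 (No indispensable doctor).** Every hospital finds some doctor acceptable. For every doctor $i$, some matching meets the floors and leaves $i$ unmatched.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *For every $\Phi$, SDA stops after at most $|E|$ rejections and returns a vacancy equilibrium $(\mu,p)$. It runs in polynomial time on rational inputs.*
2. *SDA is strategy-proof.*
3. *If $\Phi$ is generic, every doctor's payoff under SDA is at least her payoff in any cap outcome and in any vacancy equilibrium. Moreover, $W(\mu)>W(\nu)$ for the matching $\nu\ne\mu$ of any such outcome that meets the floors.*
4. *Any strategy-proof mechanism that always selects a vacancy equilibrium gives the same matching and the same doctors' payoffs as SDA at every generic $\Phi$.*

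*Proof.* See Appendix A.2. ∎

With zero floors and rigid hospitals, SDA is ordinary DA. With flexible hospitals, it solves the planner's problem of Ikegami et al. for floors and selects the doctor-optimal prices, as in Leonard (1983).

The first sentence of Assumption 1 is harmless, and the second is necessary. An indispensable doctor must be hired even if she reports the value $-K$ for every job. Individual rationality then gives her a premium of at least $K$, for any $K$. So no individually rational mechanism that meets the floors is strategy-proof. Some restriction on ties is needed in part 3, since with ties a doctor-optimal stable matching can fail to exist even without floors.

Nor can cardinal payoffs of rigid hospitals be added to $W$ in part 3. Suppose there are no floors, and a single doctor slightly prefers $h$ to $h'$ while $h'$ values her far more. Closing $h$ then raises the enlarged sum above its unregulated level.

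### 3.3 Evaluation of Policies with Aggregate Data

Suppose all hospitals are rigid, and the policymaker posts subsidies $s\ge0$ and runs ordinary doctor-proposing DA. Her *record* consists of $s$, the headcounts, and the set of hospitals that turn someone away. Whether (V1)–(V3) hold for some $\sigma$ depends only on this record.

**Theorem 2.** *Suppose all hospitals are rigid, $s\ge0$, no doctor is indifferent between two options under $s$, and the DA matching $\mu$ meets the floors.*

1. *If the record satisfies (V1)–(V3), then $W(\mu)\ge W(\nu)$ for every cap outcome $\nu$ that meets the floors.*
2. *If it does not, and no hospital is empty, then the same record arises in a market with the same hospitals, capacities and floors in which unregulated DA meets the floors with strictly higher surplus than DA under $s$.*

*Proof.* See Appendix A.3. ∎

Thus, when no hospital is empty, the three conditions are exactly what is needed to certify from the record alone that a subsidy policy does as well as every cap. No preferences have to be estimated.

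### 3.4 Uniform Taxation with Rigid Salaries

In this subsection all hospitals are rigid, $E=I\times H$, and the regions partition $H$. We also allow integer or infinite ceilings $\bar o_z\ge\underline o_z$. A *uniform equilibrium* consists of rates $\sigma\in\mathbb R^Z$ and a matching $\mu$ that is stable when $s_h=\sigma_z$ for all $h\in z$, such that
$$\underline o_z\le n_z(\mu)\le\bar o_z,\qquad \sigma_z>0\Rightarrow n_z(\mu)=\underline o_z,\qquad \sigma_z<0\Rightarrow n_z(\mu)=\bar o_z. \tag{1}$$
These are the conditions that define the optimal taxation policy in the TU model. There, existence follows from linear programming duality. Here it requires a fixed point.

**Theorem 3.** *In the setting of this subsection, suppose $\underline o_z\le\sum_{h\in z}q_h$ for all $z$ and $\sum_z\underline o_z\le|I|$. Then a uniform equilibrium exists. For rational inputs, the problem of finding one is in PPAD.*

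*Proof.* See Appendix A.4. ∎

If each doctor's ties are broken in favor of $\mu(i)$, the rural hospital theorem implies that DA at these rates has the same headcounts as $\mu$. So DA itself satisfies the constraints.

In the TU model, regional headcounts form a subgradient of a convex function of the rates, and in particular rise with the region's own subsidy. With rigid salaries they obey no such restriction.

**Theorem 4.** *In the setting of this subsection, the following hold even with no ceilings and a ranking common to all hospitals.*

1. *For every continuous $f:[0,1]^L\to\mathbb R^L$ and $\varepsilon>0$, there are a market with regions $0,1,\dots,L$ and constants $N>0$ and $c\in\mathbb R^L$ with the following property. At rate $0$ in region $0$ and any rates $\sigma\in[0,1]^L$ elsewhere, every stable matching satisfies $|(n_b(\mu)-c_b)/N-f_b(\sigma)|\le\varepsilon$ for $b=1,\dots,L$.*
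2. *Finding a uniform equilibrium under the hypotheses of Theorem 3 is PPAD-complete.*
3. *There is a market with two regions, satisfying those hypotheses, in which no mechanism that always selects a uniform equilibrium is strategy-proof.*

*Proof.* See Appendix A.5. ∎

## 4 Conclusion

The advantage of subsidies over caps survives salary rigidity, provided the subsidy is withheld from hospitals that turn applicants away. Flexible salaries make this provision unnecessary, because a popular hospital absorbs the subsidy by paying less. When salaries are rigid, the policymaker has to impose it.

We have taken hospitals' capacities and rankings as truthful and valued public funds at par. Under vacancy subsidies a hospital may gain by overstating its capacity. Designing subsidies for strategic hospitals or a limited budget remains open.

## References

Agarwal, N. (2015). An empirical model of the medical match. *American Economic Review* 105(7).

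Andersson, T., and L.-G. Svensson (2014). Non-manipulable house allocation with rent control. *Econometrica* 82(2).

Deligkas, A., J. Fearnley, A. Hollender, and T. Melissourgos (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*.

Drèze, J. (1975). Existence of an exchange equilibrium under price rigidities. *International Economic Review* 16(2).

Echenique, F., A. Miralles, and J. Zhang (2021). Constrained pseudo-market equilibrium. *American Economic Review* 111(11).

Eriksson, K., and J. Karlander (2000). Stable matching in a common generalization of the marriage and assignment models. *Discrete Mathematics* 217.

Etessami, K., and M. Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6).

Fragiadakis, D., A. Iwasaki, P. Troyan, S. Ueda, and M. Yokoo (2016). Strategyproof matching with minimum quotas. *ACM Transactions on Economics and Computation* 4(1).

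Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.

Fujishige, S., and A. Tamura (2007). A two-sided discrete-concave market with possibly bounded side payments. *Mathematics of Operations Research* 32(1).

Gale, D., and L. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69(1).

Goko, H., K. Makino, S. Miyazaki, and Y. Yokoi (2022). Maximally satisfying lower quotas in the hospitals/residents problem with ties. arXiv:2105.03093.

Goto, M., A. Iwasaki, Y. Kawasaki, R. Kurata, Y. Yasuda, and M. Yokoo (2016). Strategyproof matching with regional minimum and maximum quotas. *Artificial Intelligence* 235.

Hatfield, J., and P. Milgrom (2005). Matching with contracts. *American Economic Review* 95(4).

Herings, P. J.-J. (2018). Equilibrium and matching under price controls. *Journal of Economic Theory* 177.

Hoffman, A. (1960). Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics* 10.

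Ikegami, K., A. Iwasaki, A. Matsushita, and K. Okumura (2022). Evaluating the efficiency of regulation in matching markets with distributional disparities. arXiv:2205.14387, revised version.

Jalota, D., M. Ostrovsky, and M. Pavone (2025). Matching with transfers under distributional constraints. *Games and Economic Behavior*.

Kamada, Y., and F. Kojima (2015). Efficient matching under distributional constraints: Theory and applications. *American Economic Review* 105(1).

Kojima, F., N. Sun, and N. N. Yu (2020). Job matching under constraints. *American Economic Review* 110(9).

Kojima, F., N. Sun, and N. N. Yu (2024). Job matching with subsidy and taxation. *Review of Economic Studies* 91(1).

Kojima, F., A. Tamura, and M. Yokoo (2018). Designing matching mechanisms under constraints: An approach from discrete convex analysis. *Journal of Economic Theory* 176.

Leonard, H. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy* 91(3).

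Nguyen, T., and R. Vohra (2019). Stable matching with proportionality constraints. *Operations Research* 67(6).

Roth, A. (1986). On the allocation of residents to rural hospitals. *Econometrica* 54(2).

Shapley, L., and M. Shubik (1971). The assignment game I: The core. *International Journal of Game Theory* 1.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26(2).

Yokoi, Y. (2020). Envy-free matchings with lower quotas. *Algorithmica* 82.

## A Omitted Proofs

### A.1 Preliminary Results

In A.1 and A.2 we allow arbitrary outside values $\Phi_{i0}$. Raising $\Phi_{i0}$ is equivalent to lowering all of $i$'s other values by the same amount. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and $e_h$ is a unit vector.

**Vacancies.** Since regions are disjoint or nested and the floors are feasible, $\mathcal Y$ is an integral polymatroid. Its rank function $r(S):=\max_{y\in\mathcal Y}\sum_{h\in S}y_h$ is submodular, and the greedy algorithm gives $\Psi(p)=\int_0^\infty r(\{h:p_h>\tau\})\,d\tau$ (Fujishige, 2005). The first two facts below follow from this formula. The third is the standard local optimality criterion.

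- (F1) $\Psi(p\vee t)+\Psi(p\wedge t)\le\Psi(p)+\Psi(t)$, and $\Psi(p)$ depends only on $p\vee0$.
- (F2) If $y\in\mathcal Y$ and $p\cdot y=\Psi(p)$, then $y_h=0$ whenever $p_h<0$, and $\sum_{h\in S}y_h=r(S)$ for $S=\{h:p_h>0\}$.
- (F3) Let $s\ge0$, and let $y\in\mathcal Y$ be integral with $s\cdot y<\Psi(s)$. Then either $y+e_{h'}\in\mathcal Y$ for some $h'$ with $s_{h'}>0$, or $y+e_{h'}-e_h\in\mathcal Y$ for some $h,h'$ with $s_{h'}>s_h$.

By linear programming duality, $y\in\mathcal Y$ attains $\Psi(p)$ if and only if there is $\sigma\ge0$, supported on regions with $\sum_{h\in z}y_h=\kappa_z$, such that $p_h\le\sigma(h)$ for all $h$, with equality when $y_h>0$. Hence $(\mu,p)$ is a vacancy equilibrium if and only if conditions 2 and 3 of Definition 1 hold and
$$p_h\ge0\text{ for rigid }h,\qquad p_h=0\text{ if }h\text{ turns someone away},\qquad y(\mu)\in\mathcal Y,\qquad p\cdot y(\mu)=\Psi(p). \tag{2}$$

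**Duality.** Relax $(P_R)$ to fractional assignments $x$ and vectors $y\in\mathcal Y$. Require $\sum_ix_{ih}+y_h=q_h$ for flexible $h$, and $\sum_ix_{ih}+y_h\ge q_h$ for rigid $h\notin F(R)$. This is a minimum-cost flow problem, with vacancies flowing down the forest of regions, so it has an integral optimum whenever it is feasible. Dualizing the hospital constraints gives $(D_R)$. Thus, if $(P_R)$ is feasible, both problems have solutions and their values agree.

For feasible $\mu$ and $p$,
$$D_R(p)-W(\mu)=\sum_i\big[u_i^R(p)-\Phi_{i\mu(i)}-p_{\mu(i)}\big]+\sum_hp_h(n_h(\mu)-q_h)_++\big[\Psi(p)-p\cdot y^R(\mu)\big]. \tag{3}$$
Every term is nonnegative, so $\mu$ and $p$ are both optimal exactly when every term vanishes. In particular, an overfull hospital has premium zero at an optimum.

**Comparison.** Call $(\nu,t)$ a *benchmark with rejection set $R'$* if either

- (a) $\nu$ solves $(P_{R'})$ and $t$ solves $(D_{R'})$, or
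- (b) $(\nu,t)$ is a cap outcome and $R'$ is its set of turned-away pairs.

In both cases $t\ge0$ at rigid hospitals, $t=0$ on $F(R')$, and the payoff $v_i:=\Phi_{i\nu(i)}+t_{\nu(i)}$ equals $u_i^{R'}(t)$. In case (b), $t\le0$. By (2) and (3), a vacancy equilibrium is a benchmark of type (a), with $R'$ its set of turned-away pairs.

**Lemma A.1.** *Let $\mu$ solve $(P_R)$, let $p$ solve $(D_R)$, and let $(\nu,t)$ be a benchmark with rejection set $R'\supseteq R$.*

1. *The vector $p\vee t$ solves $(D_R)$.*
2. *If $p$ is the greatest solution, then $t\le p$ and $v_i\le u_i^R(p)$ for all $i$. If also $\Phi$ is generic, then $v_i=u_i^R(p)$ implies $\nu(i)=\mu(i)$.*

*Proof.* The vector $p\vee t$ is feasible for $(D_R)$, and $p\wedge t$ is feasible for $(D_{R'})$. We claim that for each $i$,
$$u_i^R(p\vee t)-u_i^R(p)\le u_i^{R'}(t)-u_i^{R'}(p\wedge t). \tag{4}$$
This is clear if the left side is zero. Otherwise $u_i^R(p\vee t)$ is attained at some $h$ with $t_h>p_h$. Then $h\notin F(R')$, because $t=0\le p$ on $F(R')$. Hence $u_i^R(p\vee t)\le u_i^{R'}(t)$. Also $u_i^{R'}(p\wedge t)\le u_i^R(p)$, since $R\subseteq R'$. This proves (4).

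Put $d:=p\vee t-p=t-p\wedge t$, and let $\Delta$ be the sum over $i$ of the right side of (4). In case (a), optimality of $t$ and (F1) give
$$\Delta\le q\cdot d+\Psi(p\wedge t)-\Psi(t)\le q\cdot d+\Psi(p)-\Psi(p\vee t).$$
In case (b), $u_i^{R'}(p\wedge t)\ge v_i-d_{\nu(i)}$ with $d_0=0$, so $\Delta\le n(\nu)\cdot d\le q\cdot d$. Moreover $\Psi(p\vee t)=\Psi(p)$, because $t\le0$. In both cases $D_R(p\vee t)\le D_R(p)$, which proves part 1.

If $p$ is greatest, part 1 gives $t\le p$, and so $v_i=u_i^{R'}(t)\le u_i^R(p)$.

Now let $\Phi$ be generic and $\nu(i)\ne\mu(i)$. Raise $\Phi_{i\nu(i)}$ by a small $\varepsilon>0$. Then $(\nu,t)$ remains a benchmark with rejection set $R'$, and $i$'s payoff in it becomes $v_i+\varepsilon$. By genericity, $\mu$ still solves $(P_R)$, with unchanged value. The function $D_R$ has weakly increased, so every new dual solution is also an old one and is therefore at most $p$. By part 1, some new dual solution $\tilde p$ satisfies $\tilde p\ge t$. Applying (3) in the perturbed market,
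$$v_i+\varepsilon\le\Phi_{i\mu(i)}+\tilde p_{\mu(i)}\le\Phi_{i\mu(i)}+p_{\mu(i)}=u_i^R(p).$$
So $v_i<u_i^R(p)$. ∎

### A.2 Proof of Theorem 1

Let $R_k$ and $\mu^k$ denote the rejection set and the assignment in round $k$, with $R_0=\emptyset$.

**Step 1: SDA is well defined.** Problem $(P_\emptyset)$ is feasible by Assumption 1. Unassigning the rejected doctor turns $\mu^k$ into a feasible solution of $(P_{R_{k+1}})$. Each rejection adds a new pair, so there are at most $|E|$ of them.

Given $h$, choose $(i,h)\in E$ and a matching $\nu$ that meets the floors without $i$. By (3), any solution $p$ of $(D_\emptyset)$ satisfies
$$\Phi_{ih}+p_h-\Phi_{i0}\le W(\mu^0)-W(\nu).$$
So the solution set is bounded above. It is nonempty and closed, and by Lemma A.1(1) it is closed under $\vee$. It therefore has a greatest element $p^0$. By Lemma A.1, all solutions of $(D_{R_k})$ lie below $p^0$, so they too have a greatest element $p^k$.

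Each round is a minimum-cost flow computation. The final premia maximize $\sum_hp_h$ over the dual solutions, which is a linear program of polynomial size.

In Steps 2–6, $\Phi$ is generic. Write $u_i^k:=u_i^{R_k}(p^k)$, and let $R,\mu,p,u$ denote the final values.

**Step 2: the output is a vacancy equilibrium.** Suppose $\mu^k(j)=h\in F(R_{k+1})$ and $j$ is not the doctor rejected in round $k$. Then $p_h^k=0$, because $h$ is in $F(R_k)$ or is overfull. By Lemma A.1,
$$u_j^k=\Phi_{jh}\le u_j^{k+1}\le u_j^k,$$
and hence $\mu^{k+1}(j)=h$. So once a hospital has rejected someone, it keeps its $q_h$ best doctors from each round to the next. By induction, for every $(i,h)\in R_k$, the assignment $\mu^k$ gives $h$ at least $q_h$ doctors ranked above $i$.

At termination $\mu$ is a matching. Each hospital in $F(R)$ is full and ranks all its doctors above those it rejected. In particular $y^R(\mu)=y(\mu)$. All terms of (3) vanish, so the outcome is individually rational, every turned-away pair lies in $R$, and (2) holds.

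**Step 3: dominance.** Let $(\nu,t)$ be a cap outcome or a vacancy equilibrium, with payoffs $v$ and turned-away set $R'$. We show by induction that $R_k\subseteq R'$.

Suppose this holds for $k$, and $h$ rejects $i$ in round $k$. Lemma A.1 gives $0\le t_h\le p_h^k=0$. It also shows that each $j$ with $\mu^k(j)=h$ satisfies either $\nu(j)=h$ or $v_j<u_j^k=\Phi_{jh}$. In the second case $(j,h)\in R'$. There are more than $q_h$ such doctors, so the second case holds for some $j$, and $j\succeq_hi$. By stability, $h$ ranks all its doctors under $\nu$ above $j$. So $\nu(i)\ne h$, and therefore $(i,h)\in R'$.

Thus $R\subseteq R'$, and Lemma A.1 yields
$$v_i\le u_i,\qquad v_i=u_i\ \Rightarrow\ \nu(i)=\mu(i). \tag{5}$$
The matching $\nu$ uses no pair in $R'$. If it meets the floors, it is feasible for $(P_R)$, whose unique solution is $\mu$. This proves part 3.

**Step 4: all vacancy equilibria match the same doctors.** Let $(\nu,t)$ be a vacancy equilibrium. If $\mu(i)=0$, then $v_i\ge\Phi_{i0}=u_i$, so $\nu(i)=0$ by (5). It remains to show that $\nu$ has no more vacancies than $\mu$.

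For $S=\{h:p_h>0\}$, (F2) gives $\sum_{h\in S}y_h(\nu)\le r(S)=\sum_{h\in S}y_h(\mu)$. Now let $h\notin S$ have a vacancy under $\nu$. Then $t_h\ge0\ge p_h$, and $h$ turns nobody away in $(\nu,t)$. Each $j$ with $\mu(j)=h$ therefore has $v_j\ge\Phi_{jh}+t_h\ge u_j$, so $\nu(j)=h$ by (5). Hence $y_h(\nu)\le y_h(\mu)$.

**Step 5: incentives.** Suppose a misreport by $i$ leads to a vacancy equilibrium $(\nu,t)$ of the reported market in which her true payoff is $v>u_i$. Then $h:=\nu(i)\ne0$. Obtain $\Phi'$ from $\Phi$ by raising $\Phi_{i0}$ to some $\omega\in(u_i,v)$. Obtain $\Phi''$ from $\Phi'$ by lowering her values at all hospitals other than $h$ by a large constant. Avoiding finitely many choices of each constant keeps both profiles generic.

The outcome $(\nu,t)$ is a vacancy equilibrium of $\Phi''$, because $v>\omega$ and no hospital now turns $i$ away. In this equilibrium $i$ is matched.

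The SDA outcome at $\Phi'$ leaves $i$ unmatched. Otherwise it would be a vacancy equilibrium of $\Phi$ giving her at least $\omega>u_i$, contrary to (5). This outcome is also a vacancy equilibrium of $\Phi''$, since lowering her values only shrinks the turned-away set. These two equilibria of $\Phi''$ contradict Step 4.

**Step 6: uniqueness.** Suppose a mechanism always selects a vacancy equilibrium and gives some doctor $v_i<u_i$ at $\Phi$. Let her report an outside value $\omega\in(v_i,u_i)$ that keeps the profile generic. The outcome $(\mu,p)$ is still a vacancy equilibrium and matches her. By Step 4 the mechanism must match her, so she obtains at least $\omega>v_i$. Strategy-proofness therefore forces $v=u$, and then (5) forces the same matching. This proves part 4.

**Step 7: ties.** For arbitrary $\Phi$, obtain $\Phi^\varepsilon$ by adding $\varepsilon2^{-k}$ to the value of the $k$-th pair. For small $\varepsilon>0$ this profile is generic, and SDA makes the same assignments and rejections as at $\Phi$. Each coordinate of the final $p^\varepsilon$ is the value of a feasible, bounded linear program whose right-hand side is affine in $\varepsilon$. Hence $p^\varepsilon\to p$ as $\varepsilon\to0$.

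For a fixed matching, the equilibrium conditions are preserved in the limit, which completes part 1. A true profile and a misreport, perturbed in the same way, still differ in only one row. So the inequality established in Step 5 also passes to the limit, which proves part 2. ∎

### A.3 Proof of Theorem 2

*Part 1.* Run DA under $s$ one proposal at a time. We claim that no doctor $i$ is rejected by $\nu(i)$. Otherwise consider the first such rejection, by $h=\nu(i)$. Since $h$ turns $i$ away, $s_h=0$. At that moment $h$ holds $q_h$ doctors ranked above $i$, and at least one of them, $j$, has $\nu(j)\ne h$. She has not been rejected by $\nu(j)$, so
$$\Phi_{jh}=\Phi_{jh}+s_h>\Phi_{j\nu(j)}+s_{\nu(j)}\ge\Phi_{j\nu(j)}.$$
Then $(j,h)$ blocks $\nu$, a contradiction.

Hence $\Phi_{i\mu(i)}+s_{\mu(i)}\ge\Phi_{i\nu(i)}+s_{\nu(i)}$ for all $i$. Summing and using (2),
$$W(\mu)-W(\nu)\ge s\cdot y(\mu)-s\cdot y(\nu)=\Psi(s)-s\cdot y(\nu)\ge0.$$

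*Part 2.* Give each hospital $h$ exactly $n_h(\mu)$ residents, who value it at $1$ and are acceptable only there. If $h$ turns someone away, add one more such doctor, ranked last. Then modify one resident as follows.

- Suppose (V3) fails at $h'$. Change the value of one of its residents to $-s_{h'}/2$. Without subsidies, the extra doctor replaces her.
- Otherwise $s\cdot y(\mu)<\Psi(s)$, so (F3) applies. The hospital $h'$ in (F3) has $s_{h'}>0$ and hence no extra doctor. In the first case of (F3), make the same change. Without subsidies, this resident leaves the market.
- In the second case of (F3), make one resident of $h'$ acceptable to $h$ as well, with value $1+(s_{h'}-s_h)/2$. Without subsidies, she moves to a vacant slot at $h$.

In each case DA under $s$ reproduces the record, while unregulated DA has its vacancy vector in $\mathcal Y$ and strictly higher surplus. ∎

### A.4 Proof of Theorem 3

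Replace infinite ceilings by $|I|+1$, and write $z(h)$ for the region of $h$. Let
$$K:=\max_{i,h}|\Phi_{ih}|,\qquad C:=2K+1,\qquad \bar u:=K+C+1,\qquad \Lambda:=2|H|\bar u .$$
Consider points $(x,u,\sigma)$ in the box $[0,2]^{I\times H}\times[0,\bar u]^I\times[-C,C]^Z$. Write $x_i,x_h,x_z$ for the total mass of a doctor, hospital or region, and put
$$\rho_{ih}:=\Big(\sum_{j\succeq_hi}x_{jh}-q_h\Big)_+,\qquad g_{ih}:=\Phi_{ih}+\sigma_{z(h)}-\Lambda\rho_{ih}-u_i .$$
Define a map of the box by
$$x_{ih}\mapsto x_{ih}+g_{ih},\qquad u_i\mapsto u_i+x_i-1,\qquad \sigma_z\mapsto\operatorname{median}\{\sigma_z+\underline o_z-x_z,\ 0,\ \sigma_z+\bar o_z-x_z\},$$
followed by projection onto the box. By Brouwer's theorem it has a fixed point.

**The fixed point.** If $u_i=\bar u$, then $g_{ih}<0$ for all $h$, so $x_i=0$ and $u_i$ is not fixed. Hence $u_i<\bar u$, and so $x_i\le1$, with equality if $u_i>0$. It follows that $g_{ih}\le0$, with equality if $x_{ih}>0$.

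Condition (1), with $x_z$ in place of $n_z$, holds whenever $|\sigma_z|<C$. If $\sigma_z=-C$, then $x_z\ge\bar o_z$. But $g_{ih}<0$ throughout $z$, so $x_z=0=\bar o_z$.

If $\sigma_z=C$, then $x_z\le\underline o_z$. Suppose the inequality is strict. Then some $h\in z$ has $x_h<q_h$, so $u_i\ge C-K>0$ for every $i$, and the total mass is $|I|$. Every region with positive mass then has rate at least $C-2K>0$, so its mass is at most its floor. The total mass is therefore below $\sum_z\underline o_z\le|I|$, a contradiction. So (1) holds for $x$ in all regions.

On the support of $x$ we have $\Lambda\rho_{ih}\le K+C$. Applying this to the lowest-ranked doctor with mass at $h$ gives $x_h-q_h<1/(2|H|)$. Let $H^+:=\{h:x_h>q_h\}$. Obtain $x'$ by deleting the excess mass at each $h\in H^+$, starting from the bottom of its ranking. Less than $1/2$ is deleted in total.

**Rounding.** Form a circulation network with the following arcs and bounds:

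- from a source to each doctor $i$, with bounds $[\mathbf 1\{u_i>0\},1]$;
- from $i$ to $h$ whenever $x'_{ih}>0$, with bounds $[0,1]$;
- from $h$ to $z(h)$, with bounds $[q_h\mathbf 1\{h\in H^+\},q_h]$;
- from each $z$ to the source, with the bounds that (1) prescribes at $\sigma_z$.

The circulation induced by $x'$ respects all upper bounds. It falls short of the lower bounds by less than $1/2$ in total on the doctor arcs, by less than $1/2$ in total on the region arcs, and nowhere else. So for every set of nodes, the lower bounds of the entering arcs sum to less than one plus the upper bounds of the leaving arcs. Both sums are integers, so the first is at most the second. By the circulation theorem of Hoffman (1960), this condition guarantees an integral feasible circulation. It defines a matching $\mu$ satisfying (1).

Each doctor's payoff under $\mu$ is at least $u_i\ge0$. If $h$ turns away $i$, then $g_{ih}\le0$ forces $\rho_{ih}>0$. So $h\in H^+$ is full, and $x'$ has no mass at $h$ on doctors ranked below $i$. Hence $\mu$ is stable.

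Finding an exact fixed point of a self-map of a box, given by a circuit with addition, maximum, minimum and multiplication by rational constants, is in PPAD (Etessami and Yannakakis, 2010). Our map has this form, and the rounding takes polynomial time. ∎

### A.5 Proof of Theorem 4

Every value not listed below equals $-2$, so no doctor takes an unlisted job at rates of at most $1$.

**Switches.** A *switch* is specified by a nonempty set $T\subseteq\{1,\dots,L\}$ and thresholds $\theta_a\in(0,1)$ for $a\in T$. Put $\theta_0:=0$. For each $a\in T\cup\{0\}$, the switch contains:

- a one-slot hospital $A_a$ in region $a$;
- a one-slot hospital $B_a$, whose region is chosen below;
- a doctor $j_a$ who values $A_a$ at $5$ and $B_a$ at $1$.

It also contains a doctor $k$ who values each $A_a$ at $5-\theta_a$. The common ranking puts the doctors $k$ of all switches first.

Let $\sigma_0=0$ and $\sigma\in[0,1]^L$. In any stable matching, $k$ takes some $A_a$ maximizing $\sigma_a-\theta_a$. Doctor $j_a$ then takes $B_a$, and every other $j_{a'}$ takes $A_{a'}$. So all $A$-hospitals and exactly one $B$-hospital are filled. The filled one is $B_0$ if $\sigma_a<\theta_a$ for all $a\in T$, and it is another one if $\sigma_a>\theta_a$ for some $a\in T$.

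A *positive switch for region $b$* has $B_0$ in region $b$ and its other $B$-hospitals in region $0$. A *negative switch* has the reverse placement. Except at ties, these contribute
$$\chi:=\mathbf 1\{\sigma_a<\theta_a\ \forall a\in T\}\qquad\text{and}\qquad 1-\chi,$$
respectively, to the headcount of $b$ through their $B$-hospitals. All their other contributions to regions $1,\dots,L$ are constant.

**Part 1.** Approximate each $f_b$ within $\varepsilon/2$ by a polynomial in $1-\sigma_1,\dots,1-\sigma_L$. For each nonconstant monomial $\alpha\prod_{a\in T}(1-\sigma_a)^{d_a}$, with all $d_a\ge1$, add $\lfloor N|\alpha|\rfloor$ switches for $b$ with the sign of $\alpha$. Draw their thresholds independently with $\Pr(\theta_a>\tau)=(1-\tau)^{d_a}$.

By the multivariate Glivenko–Cantelli theorem, the signed sum of these switches' indicators, divided by $N$, almost surely converges to the monomial uniformly in $\sigma$. The thresholds are almost surely distinct, so at most $L$ switches are tied at any $\sigma$. For large $N$, some realization therefore has the required property, with all constant terms absorbed into $c$.

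**Part 2.** We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance has nodes $1,\dots,L$, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Create one region per node, and a region $0$. For the output $b$ of a NOR gate, add two negative switches for $b$, with $T$ the set of inputs and thresholds $1/2$. For each output of a PURIFY gate with input $a$, add two positive switches with $T=\{a\}$. Use threshold $1/3$ for the first output and $2/3$ for the second.

Let $m_b$ be the number of $A$-hospitals in region $b\ge1$, and set $\underline o_b=m_b+1$. Add to region $b$ a hospital with $m_b+2$ slots, and $m_b+2$ *guard* doctors who value it at $-1$. Region $0$ has floor $0$ and an additional hospital, which an additional doctor values at $5$. The hypotheses of Theorem 3 hold.

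Take a uniform equilibrium. All rates are nonnegative, since there are no ceilings. Suppose the highest rate exceeds $1$. If it is attained in a region $b\ge1$, the guards' hospital is their unique best option, so it is full and the floor is exceeded. If it is attained in region $0$, the additional hospital is occupied for the same reason. Both cases contradict (1). So all rates lie in $[0,1]$. The additional hospital is then occupied, which gives $\sigma_0=0$.

Now $n_b$ equals $m_b$, plus the contribution of the two switches for $b$, plus the number of working guards. If the switches contribute $2$, the floor is slack and $\sigma_b=0$. If they contribute $0$, a guard must work and $\sigma_b=1$.

Assign node $b$ the value $\sigma_b$ if $\sigma_b\in\{0,1\}$, and $\bot$ otherwise. The NOR rules hold. For a PURIFY gate, $\sigma_a\in\{0,1\}$ is copied to both outputs. Moreover $\sigma_a>1/3$ or $\sigma_a<2/3$ always holds, so the first output is $1$ or the second is $0$. This proves hardness, and Theorem 3 gives membership.

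**Part 3.** The urban region has floor $0$ and a one-slot hospital $A_0$. The rural region has floor $2$, a one-slot hospital $A_1$, and a seven-slot hospital $B$. There are seven doctors:

- Doctor $k$ is ranked first and values $A_0$ at $5$ and $A_1$ at $9/2$.
- For $a=0,1$, doctor $j_a$ values $A_a$ at $5$. She is *willing* if she values $B$ at $1$, and *unwilling* if she values it at $-2$.
- Doctor $g$ values $B$ at $-\gamma$, where $\gamma\in\{1/4,3/4\}$.
- Three guards value $B$ at $-1$.

The argument of part 2 applies, with $j_0$ in the role of the additional doctor. So every uniform equilibrium has urban rate $0$, has rural rate $\sigma\in[0,1]$, and fills $A_0$ and $A_1$. Thus $n_B\ge1$, with equality if $\sigma>0$.

Call an equilibrium *low* if $k$ is at $A_0$. Then $\sigma\le1/2$ and $j_1$ is at $A_1$. Call it *high* if $k$ is at $A_1$. Then $\sigma\ge1/2$ and $j_0$ is at $A_0$. Whether willing or not, $j_1$ strictly prefers any low equilibrium to any high one, and $j_0$ has the opposite preference. Suppose a strategy-proof mechanism always selects a uniform equilibrium.

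Let $\gamma=1/4$. If only $j_1$ is willing, a high equilibrium would put both $j_1$ and $g$ at $B$ with $\sigma>0$, so the selection is low. If neither is willing, the selection must still be low, or $j_1$ would claim to be willing. If only $j_0$ is willing, it must again be low, or an unwilling $j_0$ would claim to be willing. At this last profile $j_0$ works at $B$. Doctor $g$ would work there only if $\sigma>0$, which requires $n_B=1$. So $g$ is unmatched and has payoff $0$.

Let $\gamma=3/4$. If neither is willing, a low equilibrium would leave $B$ empty, so the selection is high. If only $j_0$ is willing, the selection must still be high, or she would claim to be unwilling. At this profile exactly one doctor works at $B$, and she is either $g$ or a guard. A guard works only if $\sigma=1$, in which case $g$ works too. So $g$ works, at a rate $\sigma\ge3/4$.

When only $j_0$ is willing, doctor $g$ with true $\gamma=1/4$ therefore gains at least $1/2$ by reporting $\gamma=3/4$. This contradicts strategy-proofness. ∎
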